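\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\title{$L_p$-stabilization of linear systems subject to input saturation using polynomial feedbacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
Consider the system $\dot x=Ax+B\sigma(u)$, where $\sigma$ is a saturation function, $(A,B)$ is stabilizable and $A$ has no eigenvalue with positive real part. Let $\nu\ge1$ be the size of the largest Jordan block of $A$ on the imaginary axis. We give an explicit polynomial state feedback of degree at most $8\nu^3$, with one small parameter, which is globally asymptotically stabilizing and has finite $L_p$-gain with respect to input-additive disturbances for every $p\in[1,\infty]$. The same feedback keeps the state bounded under bounded measurement errors of any size. It also does so under every external disturbance for which some control, possibly noncausal but uniformly below the saturation level, produces a bounded trajectory. We then prove two obstructions for the standard saturation. For a single-input Jordan block of size $\nu$ at $\pm\ii$, a polynomial feedback ensuring ultimate boundedness under bounded measurement errors and matched disturbances of amplitude $\theta<1$ has degree at least $\theta(\nu-1)$. For the $n$-th integrator with $n\ge3$, no continuous piecewise affine feedback with finitely many pieces has finite $L_p$-gain, for any $p$.

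\section{Introduction}

This paper is concerned with the robust global stabilization of
\begin{equation}\label{sys}
(\Sigma)\qquad \dot x=Ax+B\sigma(u),\qquad x\in\R^n,\ u\in\R^m,
\end{equation}
where each component of $\sigma$ is a saturation function such as $\sigma_0(r)=r/\max(1,|r|)$. The model case is the $n$-th integrator, where $A$ is the nilpotent Jordan block $J_n$ and $B$ is the last basis vector $e_n$. A feedback $u=k(x)$ is tested against \emph{internal} disturbances $d$, which turn $\sigma(k(x))$ into $\sigma(k(x)+d)$, and \emph{external} disturbances $D$, which are added to the right-hand side. We ask how simple a robust feedback can be.

System $(\Sigma)$ is globally stabilizable exactly when $(A,B)$ is stabilizable and $A$ has no eigenvalue with positive real part \cite{SS,SSY}. When $A$ is neutrally stable, a linear feedback is stabilizing and has finite $L_p$-gain from $d$ to $x$ \cite{LCS}. Linear feedbacks also stabilize the real and complex double integrators (see \cite{Chi}). Fuller \cite{Fu} and Sussmann and Yang \cite{SY} showed that they fail for the $n$-th integrator as soon as $n\ge3$. The explicit nonlinear stabilizers of \cite{Teel,SSY,LCC} are bounded functions of the state, so a bounded $d$ can cancel them.

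Saberi, Hou and Stoorvogel \cite{SHS} obtained finite, and even arbitrarily small, $L_p$-gain in the general case. Following Megretski \cite{Meg}, they schedule a Riccati equation by a parameter which is an implicit function of the state. The sum-of-squares design of \cite{Val} is polynomial in such a parameter, which again remains implicit. Chitour, Harmouche and Laghrouche \cite{CHL} called for feedbacks that are easier to implement, and gave an explicit one. It is restricted to integrator chains, it involves fractional powers, and it is discontinuous.

As for external disturbances, Wang, Saberi, Stoorvogel and Grip \cite{WSSG,WSGS} used low-gain and dynamic feedbacks to obtain boundedness for two classes: bounded mismatched disturbances, and matched disturbances without sustained resonant component. These classes are also treated in \cite{CHL} for integrator chains, with a feedback that uses the primitive of the matched disturbance.

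We show that one static polynomial feedback handles all these disturbances, for every globally stabilizable $(\Sigma)$. For the triple integrator it reads
\begin{equation}\label{triple}
u=-(y_1+y_1^3)-(y_2+y_2^5)-(y_3+y_3^{11}),\qquad y=(\eps^6x_1,\eps^3x_2,\eps x_3),
\end{equation}
with $\eps>0$ small. The general formula has the same shape. Its degree is at most $8\nu^3$, where $\nu$ is the size of the largest Jordan block on the imaginary axis, whatever the dimension, the number of inputs and the frequencies. Theorem~\ref{thLp} gives global asymptotic stability and finite $L_p$-gain. Theorem~\ref{thext} and Corollary~\ref{cor} treat measurement errors and external disturbances, about which the feedback needs no information. To our knowledge, even the existence of a globally stabilizing polynomial feedback was not known in this generality.

Two results, both for $\sigma=\sigma_0$, limit further simplification. By Theorem~\ref{thdeg}, for an oscillating chain of length $\nu$, a polynomial feedback with the robustness of Theorem~\ref{thext} has degree at least $\nu-1$. In this robust sense, an obstruction of Fuller's type exists in every degree. By Theorem~\ref{thpwa}, no continuous piecewise affine feedback with finitely many pieces has finite $L_p$-gain for the $n$-th integrator, $n\geq 3$. This covers finite ReLU networks, and extends an observation of \cite{CHL} on nested saturations.

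The building blocks $W_i$ of our Lyapunov function are vector versions of those of Hong \cite{Hong}, also used in \cite{CHL}. Sums of fractional powers occur in the sliding-mode controllers of \cite{DLL}, and strictly monotone homogeneity degrees are used for local stabilization in \cite{ZQ}. Oscillating modes are handled by a corrector in the spirit of \cite{LCS}. The degree bound combines harmonic balance with Krasnosel'skii's homotopy along trajectories \cite{Kr}.

\section{Notations and main definitions}

We write $|\cdot|$ for Euclidean norms, $|\cdot|_\infty$ for the maximum norm on $\R^m$, and $\|\cdot\|_p$ for the norm of $L_p(\R_+)$. The letters $c,C$ denote positive constants which may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. All disturbances are measurable and locally integrable.

\begin{definition}
A saturation function is a map $\sigma(u)=(\sigma_1(u_1),\dots,\sigma_m(u_m))$ whose components are locally Lipschitz and satisfy, for some $b_1,b_2>0$,
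$$b_1\,r\sigma_0(r)\le r\sigma_j(r)\le b_2\,r\sigma_0(r),\qquad r\in\R .$$
Its saturation level is $\sigma_\infty=\min_j\liminf_{|r|\to\infty}|\sigma_j(r)|$.
\end{definition}

\begin{definition}
The pair $(A,B)$ is admissible of index $\nu\geq1$ if it is stabilizable, $A$ has no eigenvalue with positive real part, and the largest Jordan block of $A$ with purely imaginary (possibly zero) eigenvalue has size $\nu$.
\end{definition}

The only globally stabilizable case left out is that of a Hurwitz matrix $A$, where $k=0$ suffices.

Put $A$ in real Jordan form. A block of size $l$ on the imaginary axis is a chain of $l$ copies of $\R$ or $\R^2$. Number these copies $\nu-l+1,\dots,\nu$, so that all chains end at $\nu$, and collect in $z_i$ the copies numbered $i$. Then $x=(z_0,z_1,\dots,z_\nu)$, and $\dot x=Ax+Bv$ becomes
\begin{equation}\label{normal}
\begin{aligned}
\dot z_0&=A_0z_0+B_0v,\\
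\dot z_i&=Sz_i+\Pi_iz_{i+1}+B_iv,\qquad 1\le i<\nu,\\
\dot z_\nu&=Sz_\nu+B_\nu v .
\end{aligned}
\end{equation}
Here $A_0$ is Hurwitz and $z_i\in E_i$ for $i\geq 1$, where $E_1\subset\dots\subset E_\nu=E$ are Euclidean spaces. The map $S$ is skew-symmetric on $E$ and preserves each $E_i$, and $\Pi_i$ is the orthogonal projection onto $E_i$. We always work in these coordinates.

The pair $(S,B_\nu)$ is controllable, so $S-B_\nu B_\nu^T$ is Hurwitz. Its Lyapunov equation provides a positive definite $P$ and $\beta>0$ such that
\begin{equation}\label{P}
\langle Ps,Ss\rangle\le-|s|^2+\beta|B_\nu^Ts|^2,\qquad s\in E.
\end{equation}

The perturbed closed-loop system is
\begin{equation}\label{pert}
\dot x=Ax+Bv+h,\qquad v=\sigma\big(k(x+\eta)+d\big)+w .
\end{equation}
Here $d$ is the internal disturbance, $\eta$ a measurement error and $w$ a matched disturbance. The mismatched disturbance $h=(h_0,\dots,h_{\nu-1},0)$ has no $z_\nu$-component. For locally Lipschitz $k$, solutions exist for all times because $\sigma$ is bounded.

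\begin{definition}\label{defrob}
The feedback $k$ has finite $L_p$-gain if there is $\Gamma$ such that $\|x\|_p\le\Gamma\|d\|_p$ whenever $x(0)=0$ and $\eta,w,h$ vanish.

For $\theta\in(0,1)$, the feedback $k$ is $\theta$-robust if for every $M>0$ there is $R>0$ such that $\limsup_{t\to\infty}|x(t)|\le R$ for all solutions of \eqref{pert} with $d=0$, $h=0$, $|\eta|\le M$ and $|w|_\infty\le\theta\sigma_\infty$.
\end{definition}

\section{The feedback and its Lyapunov function}

Choose odd integers $3\le a_1<\dots<a_\nu$ such that the numbers $\rho_i=1/a_i$, completed by $\rho_{\nu+1}=0$, form a strictly convex sequence:
\begin{equation}\label{convex}
\rho_{i-1}-2\rho_i+\rho_{i+1}>0,\qquad 2\le i\le\nu .
\end{equation}
Examples are $(3,7)$, $(3,5,11)$ and $(3,5,9,19)$.

\begin{lemma}\label{lemexp}
For every $\nu$ there are such exponents with $a_\nu\le8\nu^3$ and $a_\nu/a_1\le2\nu$.
\end{lemma}

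\noindent{\bf Proof.} Set $t_j=j(\nu+j)/(8\nu^4)$ for $0\le j\le \nu$. For $j\geq1$, let $a_{\nu+1-j}$ be the least odd integer not smaller than $1/t_j$. Then $0\le t_j-\rho_{\nu+1-j}<2t_\nu^2=1/(8\nu^4)$ for $0\le j\le\nu$. The second differences of $(t_j)$ equal $2/(8\nu^4)$, so \eqref{convex} holds. Together with $\rho_\nu>\rho_{\nu+1}$, it implies that $(a_i)$ increases. Finally, $a_1\ge4\nu^2$ and $a_\nu<8\nu^4/(\nu+1)+2\le8\nu^3$. \qed

\medskip
For $\eps\in(0,1]$ and $1\le i\le\nu$, put
$$\eps_i=\eps^{\nu+1-i},\qquad y_i=\eps_i\eps_{i+1}\cdots\eps_\nu\,z_i,\qquad \psi_i(\xi)=(1+|\xi|^{a_i-1})\,\xi\quad(\xi\in E).$$
The feedback is
\begin{equation}\label{feedback}
k(x)=-B_\nu^T\sum_{i=1}^\nu\psi_i(y_i).
\end{equation}
It is a polynomial of degree at most $a_\nu$, since the $a_i$ are odd.

We now introduce the scales used in the analysis. For $K>0$, set
$$X_i(K)=K(1+K)^{\rho_i-1}\quad(1\le i\le\nu+1),\qquad \lambda_i(K)=\eps_i\frac{X_{i+1}(K)}{X_i(K)}\quad(1\le i\le\nu).$$
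Each $X_i$ increases, $X_i(K)/K$ decreases, and $X_{\nu+1}\le\dots\le X_1\le K$. Moreover $X_{\nu+1}\asymp\min(1,K)$, and for $i\le\nu$,
\begin{equation}\label{sizes}
X_i+X_i^{a_i}\asymp K,\qquad |\psi_i^{-1}(s)|\asymp X_i(|s|).
\end{equation}
Thus, when $\psi_i(y_i)$ has size $K$, the variable $y_i$ has size $X_i$, and $\lambda_i$ will be its rate of evolution. By \eqref{convex}, there is $\kappa>0$ such that
\begin{equation}\label{sep}
\lambda_{i-1}(K)\le\eps(1+K)^{-\kappa}\lambda_i(K),\qquad 2\le i\le\nu.
\end{equation}
This separation of rates holds at all amplitudes. It is the reason why no switch between a local and a global feedback is needed.

The map $\psi_i$ is a smooth diffeomorphism of $E$, and it is the gradient of the convex function $\Psi_i(\xi)=|\xi|^2/2+|\xi|^{a_i+1}/(a_i+1)$. Define $s_0=0$ and
\begin{gather*}
s_i=s_{i-1}+\psi_i(y_i)\in E_i,\qquad \alpha_i=\psi_i^{-1}(-s_{i-1}),\\
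W_i=\Psi_i(y_i)-\Psi_i(\alpha_i)-\langle\psi_i(\alpha_i),y_i-\alpha_i\rangle .
\end{gather*}
Note that $s_i=\psi_i(y_i)-\psi_i(\alpha_i)$ and $k=-B_\nu^Ts_\nu$. The uniform convexity of $\Psi_i$ gives
\begin{equation}\label{breg}
c\big(|y_i-\alpha_i|^2+|y_i-\alpha_i|^{a_i+1}\big)\le W_i\le|s_i|\,|y_i-\alpha_i| .
\end{equation}

\begin{lemma}\label{lemlevel}
Let $K>0$ and $\delta_1,\dots,\delta_\nu\in(0,1]$, and assume that $W_i\le\delta_iKX_i(K)$ for every $i$. Then, with constants depending only on the exponents:
\begin{enumerate}
\item[(a)] $|y_i-\alpha_i|\le C\delta_i^{1/(a_i+1)}X_i$;
\item[(b)] $|y_i|+|\alpha_i|\le CX_i$, $|s_i|\le CK$, and $\|D\psi_i(\xi)\|\le CK/X_i$ for $|\xi|\le|y_i|+X_i$;
\item[(c)] if $W_i\ge\delta_iKX_i/2$, then $|s_i|\ge c\delta_iK$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.} For $r=|y_i-\alpha_i|/X_i$, Eqs.~\eqref{sizes} and \eqref{breg} give $\min(r^2,r^{a_i+1})\le C\delta_i$, hence (a). If $|s_{i-1}|\le CK$, then $|\alpha_i|\le CX_i$, so $|y_i|\le CX_i$ and $|s_i|\le CK$. This induction, together with $1+X_i^{a_i-1}\asymp K/X_i$, proves (b). Item (c) follows from (a) and the upper bound in \eqref{breg}. \qed

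\medskip
Given the $\delta_i$ and a weight $\tau\in(0,1]$, set $\widetilde W_i=W_i$ for $i<\nu$ and
$$\widetilde W_\nu=W_\nu+\eps\tau U(s_\nu),\qquad U(s)=\sqrt{1+\langle Ps,s\rangle}-1\asymp\frac{|s|^2}{1+|s|}.$$
Define $V_i\ge0$ by $\delta_iV_iX_i(V_i)=\widetilde W_i$. The Lyapunov function is
$$V=\max_{1\le i\le\nu}V_i .$$
It enters the proofs only, not the feedback. It is locally Lipschitz. Indeed, $\widetilde W_i$ is smooth and nonnegative, so $\sqrt{\widetilde W_i}$ is locally Lipschitz, while $K\mapsto\sqrt{KX_i(K)}$ has positive derivative on $[0,\infty)$.

Lemma~\ref{lemlevel} applies with $K=V$. Conversely, for $K=|y|+|y|^{a_\nu}$, Eqs.~\eqref{sizes} and \eqref{breg} give $\widetilde W_i\le CKX_i(K)$. Hence
\begin{equation}\label{proper}
|y|\le CX_1(V),\qquad |k(x)|\le CV,\qquad V\le C(|y|+|y|^{a_\nu}).
\end{equation}

Along \eqref{pert} one has $\dot y_i=Sy_i+\eps_if_i$, where
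$$f_i=\Pi_iy_{i+1}+\eps_{i+1}\cdots\eps_\nu(B_iv+h_i)\quad(i<\nu),\qquad f_\nu=B_\nu v .$$
The maps $\psi_i$ commute with $e^{St}$, and $W_i$ is invariant under these rotations. As a function of $(y_i,s_{i-1})$, $W_i$ has partial gradients $s_i$ and $y_i-\alpha_i$. Therefore, with $r_i=\sum_{j\le i}\eps_jD\psi_j(y_j)f_j$ and $r_0=0$,
\begin{equation}\label{der}
\dot s_i=Ss_i+r_i,\qquad \dot W_i=\eps_i\langle s_i,f_i\rangle+\langle y_i-\alpha_i,r_{i-1}\rangle .
\end{equation}
At almost every time at which $V=0$, one has $\dot V=0$. At almost every time at which $K=V>0$, every \emph{active} index $i$, meaning that $V_i=V$, satisfies
\begin{equation}\label{active}
\dot V=\frac{1}{\delta_i(KX_i)'}\,\frac{d\widetilde W_i}{dt},\qquad X_i\le(KX_i)'\le2X_i .
\end{equation}
The key estimate, proved in the Appendix, is the following.

\begin{proposition}\label{key}
Let $(A,B)$ be admissible and $\sigma$ a saturation function. There exist $\delta_1,\dots,\delta_\nu$ and $\eps_0$ in $(0,1]$ such that, for every $\eps\in(0,\eps_0]$, the inequality
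\begin{equation}\label{decay}
\dot V\le-c\,\lambda_1(V)\,V
\end{equation}
holds along \eqref{pert}, \eqref{feedback} in the following two situations.
\begin{enumerate}
\item[(A)] For suitable $\tau,\gamma\in(0,1]$ and $c>0$, it holds at almost every time at which $|d|\le\gamma V$ and $|\eta|+|h|+|w|\le\gamma X_{\nu+1}(V)$.
\item[(B)] For every $\theta\in(0,1)$, and for suitable $\tau,\gamma\in(0,1]$, $c>0$ and $K_\theta\ge1$ depending on $\theta$, it holds at almost every time at which $V\ge K_\theta$, $|d|\le\gamma V$, $|\eta|+|h|\le\gamma X_\nu(V)$ and $|w|_\infty\le\theta\sigma_\infty$.
\end{enumerate}
\end{proposition}

\section{Solution to the finite-gain $L_p$-stabilization problem}

\begin{theorem}\label{thLp}
Let $(A,B)$ be admissible of index $\nu$, let $\sigma$ be a saturation function, and let $0<\eps\le\eps_0$. Then the polynomial feedback \eqref{feedback} makes the origin of $(\Sigma)$ globally asymptotically stable and locally exponentially stable. Moreover, there is $\Gamma>0$ such that, for every $p\in[1,\infty]$ and every $d\in L_p(\R_+)$, all solutions of $\dot x=Ax+B\sigma(k(x)+d)$ satisfy
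\begin{equation}\label{Lp}
\|x\|_p\le\Gamma\big(\|d\|_p+|x(0)|+|x(0)|^{a_\nu}\big).
\end{equation}
For $p=\infty$, one also has $\limsup_{t\to\infty}|x(t)|\le\Gamma\|d\|_\infty$. With the exponents of Lemma~\ref{lemexp}, the degree of $k$ is at most $8\nu^3$.
\end{theorem}

\noindent{\bf Proof.} We use the function $V$ of case (A). Constants may now depend on $\eps$ and $\gamma$, but not on $p$. By \eqref{proper},
\begin{equation}\label{zv}
|z_1|+\dots+|z_\nu|\le CX_1(V),\qquad |v|\le C\big(X_1(V)+|d|\big).
\end{equation}
Since $z_0$ is the state of a Hurwitz linear system driven by $v$, it suffices to estimate $X_1(V)$.

For $d=0$, the stability assertions follow from \eqref{decay} and \eqref{proper}, since $V\asymp|y|$ near the origin. For bounded $d$, Eq.~\eqref{decay} gives $V\le\max(V(0),\|d\|_\infty/\gamma)$ and $\limsup V\le\|d\|_\infty/\gamma$. This settles the case $p=\infty$.

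Let $p<\infty$. Consider a time at which $K=V>0$ and $|d|>\gamma K$. Then $|v|\le C\min(1,|d|)$ and $|f_j|\le C(X_{j+1}+|v|)$. Since $K/X_j\le1+K$, we get
$$\frac K{X_j}|f_j|\le C\big(K+(1+K)\min(1,|d|)\big)\le C|d| .$$
By Lemma~\ref{lemlevel} and \eqref{der}, it follows that $|r_i|\le C|d|$ and $|\dot W_i|\le CX_i|d|$. Also $|\dot U|\le CX_{\nu+1}(K+|r_\nu|)\le CX_\nu|d|$. Hence $\dot V\le C|d|$ by \eqref{active}. Combining this with \eqref{decay}, we obtain almost everywhere
$$\dot V+c\lambda_1(V)V\le C|d|\,\mathbf 1_{\{|d|>\gamma V\}} .$$
Multiplying by $V^{p-1}$ and integrating yields
$$c\int_0^\infty\lambda_1(V)V^p\,dt\le\frac{V(0)^p}p+C\gamma^{1-p}\|d\|_p^p .$$
Because $\rho_1\le1/3$, one has
$$X_1(V)^p\le V^p(1+V)^{\rho_1-1}\le V^p(1+V)^{\rho_2-\rho_1}=\lambda_1(V)V^p/\eps_1 .$$
Thus $\|X_1(V)\|_p\le C(V(0)+\|d\|_p)$, and \eqref{Lp} follows from \eqref{zv} and \eqref{proper}. \qed

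\begin{rem}
For the $n$-th integrator, the gain can be made arbitrarily small, as in \cite{SHS,CHL}. Let $\Delta_r=\mathrm{diag}(r^n,\dots,r)$ with $r\ge1$. If $x$ is a trajectory for the feedback $k\circ\Delta_r$ and the disturbance $d$, then $\Delta_rx(\cdot/r)$ is a trajectory for $k$ and $d(\cdot/r)$. So $k\circ\Delta_r$ has gain at most $\Gamma/r$ for every $p$. For a general pair $(A,B)$ we prove only that the gain is finite.
\end{rem}

\section{$L_\infty$-stabilization in the presence of external disturbances}

\begin{theorem}\label{thext}
Under the assumptions of Theorem~\ref{thLp}, for every $\theta\in(0,1)$ there is $C_\theta>0$ with the following property. If $|w|_\infty\le\theta\sigma_\infty$ and
$M=\|d\|_\infty+\|\eta\|_\infty+\|h\|_\infty+\|w\|_\infty$ is finite, then all solutions of \eqref{pert}, \eqref{feedback} satisfy
$$\limsup_{t\to\infty}|x(t)|\le C_\theta\big(M+M^{a_\nu/a_1}\big).$$
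In particular, the single feedback \eqref{feedback} is $\theta$-robust for every $\theta\in(0,1)$.
\end{theorem}

\noindent{\bf Proof.} Let $\gamma$ be the constant of case (A). If $M\le\gamma/4$, the conditions of (A) hold whenever $V\ge2M/\gamma$, so $\limsup V\le2M/\gamma$. Then $\limsup(|y|+|v|)\le CM$, and the equation of $z_0$ gives $\limsup|x|\le CM$.

If $M>\gamma/4$, use the function $V$ of case (B). The conditions of (B) hold whenever $V\ge C_\theta M^{a_\nu}$. Hence $\limsup|y|\le C_\theta M^{a_\nu/a_1}$ by \eqref{proper}. Finally, $\limsup|z_0|\le C(1+M)$ because $v$ is bounded. \qed

\begin{corollary}\label{cor}
Under the same assumptions, consider $\dot x=Ax+B\sigma(k(x)+d)+D$ with $d$ bounded. All solutions are bounded in each of the following cases.
\begin{enumerate}
\item[(a)] There is a control $\bar v$ with $\operatorname{ess\,sup}|\bar v|_\infty<\sigma_\infty$ for which $\dot\xi=A\xi+B\bar v+D$ has a bounded solution.
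\item[(b)] $D=(h_0,\dots,h_{\nu-1},D_\nu)$, where the $h_i$ and $I(t)=\int_0^te^{S(t-s)}D_\nu(s)\,ds$ are bounded. In this case $\limsup|x|\le C(M+M^{a_\nu/a_1})$, with $M=\|d\|_\infty+\|h\|_\infty+\|I\|_\infty$.
\end{enumerate}
\end{corollary}

\noindent{\bf Proof.} In case (a), $x-\xi$ solves \eqref{pert} with $\eta=\xi$, $w=-\bar v$ and $h=0$. In case (b), let $\xi=(0,\dots,0,I)$. Then $x-\xi$ solves \eqref{pert} with $\eta=\xi$ and $w=0$, and with $\Pi_{\nu-1}I$ added to $h_{\nu-1}$ if $\nu\geq2$. Theorem~\ref{thext} applies in both cases. \qed

\begin{rem}
For the $n$-th integrator, (b) is the class of disturbances of \cite[Theorem~4]{CHL}, and the feedback no longer depends on the matched disturbance.

Class (a) is as large as possible, up to the margin. Take $\sigma=\sigma_0$, and suppose that some control, chosen with full knowledge of $D$, keeps one trajectory bounded. Then \eqref{feedback} keeps all trajectories bounded under $\theta D$, for every $\theta\in(0,1)$. The value $\theta=1$ cannot be allowed. For the double integrator and $D\equiv e_2$, the control $-1$ holds the state at the origin, while every trajectory with $x_2(0)>0$ is unbounded.
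\end{rem}

\section{Obstructions to simpler feedbacks}

In this section $\sigma=\sigma_0$.

\subsection{The degree must grow with the index}

Consider the oscillating chain
\begin{equation}\label{osc}
\dot x=Ax+e_\nu\sigma_0(u),\qquad A=\ii\,\mathrm{Id}+J,\quad J=J_\nu,\quad x\in\C^\nu\simeq\R^{2\nu},\quad u\in\R .
\end{equation}
It is a real single-input system, admissible of index $\nu$. By a polynomial feedback we mean a real polynomial on $\R^{2\nu}$.

\begin{theorem}\label{thdeg}
Let $\nu\ge2$ and $\theta\in(0,1)$. Every $\theta$-robust polynomial feedback for \eqref{osc} has degree at least $\theta(\nu-1)$. Consequently, the least degree of a polynomial feedback for \eqref{osc} which is $\theta$-robust for all $\theta\in(0,1)$ lies between $\nu-1$ and $8\nu^3$.
\end{theorem}

The idea is that the phase of the describing function of a robust feedback must turn by about $\nu\pi$ near the resonance. A polynomial of low degree cannot turn it that far.

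Let $k$ be $\theta$-robust, of degree $N$, and put $g=\sigma_0\circ k$. Fix $\theta'\in(0,\theta)$ and set $c_0=2\theta'/\pi$. For $T=2\pi l$, with $l$ a positive integer, define
$$F(\zeta)=\frac1{2\pi T}\int_0^T\!\!\int_0^{2\pi}g\big(e^{\ii\phi}e^{Js}\zeta\big)e^{-\ii\phi}\,d\phi\,ds,\qquad\zeta\in\C^\nu .$$
This function is locally Lipschitz. It satisfies $F(e^{\ii\phi}\zeta)=e^{\ii\phi}F(\zeta)$, and $|F|\le\frac1{2\pi}\int_0^{2\pi}|\cos\phi|\,d\phi=2/\pi$. For $\lambda\in\C$ and $R>0$, put
$$\Lambda(\lambda)=(1,\lambda,\dots,\lambda^{\nu-1})^T,\qquad\chi_R(\lambda)=R\lambda^\nu-F(R\Lambda(\lambda)).$$
The next three lemmas are proved in the Appendix.

\begin{lemma}\label{lemav}
If $l$ is large enough, there is $R_0$ such that $\limsup_{t\to\infty}|\zeta(t)|\le R_0$ for every solution of
\begin{equation}\label{av}
\dot\zeta=J\zeta+e_\nu\big(F(\zeta)+\omega(t)\big),\qquad\omega(t)\in\C,\quad|\omega(t)|\le c_0 .
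\end{equation}
\end{lemma}

We fix such an $l$.

\begin{lemma}\label{lemwind}
For $R$ large enough, $|\chi_R(\ii\mu)|>c_0$ for all $\mu\in\R$. Moreover, the argument of $\chi_R(\ii\mu)$ increases by $\nu\pi$ as $\mu$ goes from $-\infty$ to $+\infty$.
\end{lemma}

\begin{lemma}\label{lemlength}
Let $\mu_R>0$ tend to zero as $R\to\infty$, and let $\ell_R$ be the length of the curve $\mu\mapsto F(R\Lambda(\ii\mu))$, $|\mu|\le\mu_R$. Then $\limsup_{R\to\infty}\ell_R\le2(N-1)$.
\end{lemma}

\noindent{\bf Proof of Theorem~\ref{thdeg}.} Define $\mu_R>0$ by $R\mu_R^\nu=2/\pi-c_0$. For $\mu\ge\mu_R$, the number $\ii^{-\nu}\chi_R(\ii\mu)$ has real part at least $-c_0$ and modulus larger than $c_0$. It therefore avoids $(-\infty,0]$, and its principal argument tends to zero as $\mu\to\infty$. So the argument of $\chi_R(\ii\mu)$ changes by less than $\pi$ on $[\mu_R,\infty)$. The same holds on $(-\infty,-\mu_R]$.

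By Lemma~\ref{lemwind}, the argument increases by more than $(\nu-2)\pi$ on $[-\mu_R,\mu_R]$. On this interval the curve $\chi_R(\ii\mu)$ stays outside the disc of radius $c_0$, and its length is at most $\ell_R+2(2/\pi-c_0)$. Hence
$$c_0(\nu-2)\pi\le\ell_R+2(2/\pi-c_0).$$
Lemma~\ref{lemlength} now gives
$$N\ge1+\theta'(\nu-2)-\tfrac2\pi(1-\theta')\ge\theta'(\nu-1),$$
and we let $\theta'$ tend to $\theta$. The upper bound $8\nu^3$ comes from Theorem~\ref{thext} and Lemma~\ref{lemexp}. \qed

\begin{rem}
We have not determined the exact growth of the least degree. Theorem~\ref{thdeg} gives no lower bound for feedbacks that are merely stabilizing, nor for the real $n$-th integrator.
\end{rem}

\subsection{Continuous piecewise affine feedbacks}

\begin{theorem}\label{thpwa}
Let $n\ge3$, and let $k:\R^n\to\R$ be continuous and affine on each of finitely many polyhedra covering $\R^n$. Then there is a bounded $d$ for which the solution of $\dot x=J_nx+e_n\sigma_0(k(x)+d)$, $x(0)=0$, is unbounded. Moreover, $k$ has finite $L_p$-gain for no $p\in[1,\infty]$.
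\end{theorem}

\noindent{\bf Proof.} Every state can be reached from the origin by a control $|u|\le1$, hence by the bounded, compactly supported disturbance $d=u-k(x)$. Write $x=(x_1,x')$. The function $k$ is globally Lipschitz, and affine far out on each of the rays $\R_+e_1$ and $-\R_+e_1$. So there are real numbers $c_\pm$ such that
$$\big|k(x)-c_\pm|x_1|\big|\le C(1+|x'|)\qquad\text{for }\pm x_1\ge0 .$$

If $c_+=0$, then $k$ is bounded along $x(t)=(t,1,0,\dots,0)$, which is a trajectory for $d=-k(x)$. Reaching it and following it for a time $T\geq1$ requires $\|d\|_p\le CT^{1/p}$ and gives $\|x\|_p\ge cT^{1+1/p}$. Both assertions follow in this case.

If $c_+>0$, then $x_1(t)=t^n/n!$ defines an unbounded trajectory with $d=0$ for $t$ large. Reaching this trajectory proves both assertions. The cases $c_-\le0$ are symmetric.

It remains to treat $c_+<0<c_-$. Then $\sigma_0(k(x))=-\operatorname{sign}x_1$ whenever $|x_1|\ge C(1+|x'|)$. Again it suffices to find an unbounded trajectory with $d=0$, and the mechanism is Fuller's \cite{Fu}. Let
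$$Q=\{x:\ x_1=0,\ x_n=1,\ \tfrac1{2\,n!}\le x_j\le2^{n+1}\text{ for }2\le j<n\}.$$
Starting from $Q$ with input $-1$, one has $x_1(t)=\sum_{j=1}^{n-1}\beta_jt^j-t^n/n!$, with $\beta_j>0$ and $\beta_{n-1}=1/(n-1)!$. This polynomial has a unique positive zero $T$. It satisfies $\sum_j\beta_jT^j=T^n/n!$, so $T\ge n$. For $1\le l\le n-1$, writing $(j)_l=j(j-1)\cdots(j-l+1)$, we have
$$-T^lx_{l+1}(T)=\sum_{j=1}^{n-1}\big((n)_l-(j)_l\big)\beta_jT^j .$$
Hence $T^{n-l}/n!\le-x_{l+1}(T)\le T^{n-l}$, and $-x_n(T)\ge(1-1/n)T\ge2$. So $x(T)=-\Delta_{\bar r}\bar x$, where $\bar r\ge2$ and $\bar x\in Q$ satisfies the stronger bounds $1/n!\le\bar x_j\le2^n$ for $2\le j<n$.

Now let $x$ be a closed-loop trajectory starting in $\Delta_rQ$ with $r$ large, and put $\hat x(t)=\Delta_r^{-1}x(rt)$. This is a trajectory of the integrator chain with input bounded by one. On bounded time intervals, its input equals $-\operatorname{sign}\hat x_1$ outside a layer $|\hat x_1|\le C/r$. The comparison trajectory above meets $x_1=0$ transversally at $t=0$ and $t=T$, and has $x_1>0$ in between, uniformly over the compact set $Q$. Therefore $\hat x$ spends a time $O(1/r)$ in the layer before its first return to $\hat x_1=0$. The return point is within $O(1/r)$ of the comparison one.

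Thus, for $r$ large, every trajectory from $\Delta_rQ$ reaches $-\Delta_{r'}Q$ for some $r'\ge3r/2$. The same holds with the signs exchanged, and iteration gives an unbounded trajectory. \qed

\section{Appendix}

\subsection{Proof of Proposition~\ref{key}}

Put $K=V>0$. The constants below depend on $(A,B)$, the exponents and $b_1,b_2$, and also on the $\delta_i$ once these are chosen. They do not depend on $\eps,\tau,\gamma,\theta$.

Set $q=B_\nu^Ts_\nu$ and $\tilde d=d+k(x+\eta)-k(x)$, so that $v=\sigma(-q+\tilde d)+w$. In both cases (A) and (B) one has $|\eta|+|h|\le\gamma X_\nu$. Lemma~\ref{lemlevel} and \eqref{sep} then give
\begin{equation}\label{basic}
|\tilde d|\le C_0\gamma K,\qquad|v|\le CX_{\nu+1},\qquad|f_i|\le CX_{i+1},\qquad|r_i|\le CK\lambda_i .
\end{equation}
Using \eqref{sep} once more, the last term of \eqref{der} satisfies
\begin{equation}\label{cross}
|\langle y_i-\alpha_i,r_{i-1}\rangle|\le C\eps(1+K)^{-\kappa}KX_i\lambda_i .
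\end{equation}
By \eqref{active}, and since $\lambda_i\ge\lambda_1$, it suffices to show that the derivative of $\widetilde W_i$ is at most a negative multiple of $KX_i\lambda_i=\eps_iKX_{i+1}$ at an active index $i$.

\medskip\noindent\emph{Active index $i<\nu$.} By Lemma~\ref{lemlevel}(c), $|s_i|\ge c\delta_iK$. The vector $\alpha_{i+1}$ is a negative multiple of $s_i$, and $|\alpha_{i+1}|\ge cX_{i+1}(|s_i|)\ge c\delta_iX_{i+1}(K)$. Since $s_i\in E_i$, one has $\langle s_i,\Pi_iy_{i+1}\rangle=\langle s_i,y_{i+1}\rangle$. By Lemma~\ref{lemlevel}(a),
$$\langle s_i,f_i\rangle\le|s_i|X_{i+1}\big(-c\delta_i+C\delta_{i+1}^{1/(a_{i+1}+1)}+C\eps\big).$$
Take $\delta_1=1$, and choose $\delta_2,\dots,\delta_\nu$ successively so that the second term in the parentheses is at most $c\delta_i/2$. For $\eps$ small, \eqref{der} and \eqref{cross} give $\dot W_i\le-cKX_i\lambda_i$. The $\delta_i$ are now fixed.

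\medskip\noindent\emph{Active index $i=\nu$.} Put $Y=KX_{\nu+1}=K^2/(1+K)$, so that $\eps Y=KX_\nu\lambda_\nu$. Since $U(s_\nu)\le CY\le CKX_\nu$, for $\eps$ small we have $W_\nu\ge\delta_\nu KX_\nu/2$. Hence $|s_\nu|\asymp K$. Using \eqref{P} and $|r_\nu|\le C\eps K$, we obtain, for $\eps$ small,
$$\dot U=\frac{\langle Ps_\nu,Ss_\nu+r_\nu\rangle}{\sqrt{1+\langle Ps_\nu,s_\nu\rangle}}\le-c_1Y+C_1\frac{|q|^2}{1+|q|}.$$
With \eqref{der} and \eqref{cross}, this gives
\begin{equation}\label{top}
\frac1\eps\frac{d\widetilde W_\nu}{dt}\le\langle q,v\rangle+\tau C_1\frac{|q|^2}{1+|q|}-\tau c_1Y+C\eps(1+K)^{-\kappa}Y .
\end{equation}
Call a component $j$ \emph{large} if $|q_j|\ge2C_0\gamma K$. In that case $-q_j+\tilde d_j$ has the sign of $-q_j$, and modulus at least $|q_j|/2$. For the other components, $|q_jv_j|+q_j^2/(1+|q_j|)\le C\gamma Y$.

In case (A), a large component satisfies $q_j\sigma_j(-q_j+\tilde d_j)\le-c\,q_j^2/(1+|q_j|)$. Also $|q|\,|w|\le C\gamma Y$. Therefore
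$$\langle q,v\rangle\le-c_2\frac{|q|^2}{1+|q|}+C\gamma Y .$$
Choose $\tau=\min(1,c_2/C_1)$, and then $\gamma$ and $\eps_0$ small. The right-hand side of \eqref{top} is then at most $-\tau c_1Y/2$. This proves (A) and fixes $\eps_0$.

In case (B), suppose that $K_\theta$ is so large that $|\sigma_j(r)|\ge\frac{1+\theta}2\sigma_\infty$ for $|r|\ge C_0\gamma K_\theta$. A large component then satisfies $q_jv_j\le-\frac{1-\theta}2\sigma_\infty|q_j|$. Since $K\ge1$ gives $K\le2Y$, we get
$$\langle q,v\rangle\le-\tfrac{1-\theta}2\sigma_\infty|q|+C\gamma Y .$$
Choose $\tau=\min(1,(1-\theta)\sigma_\infty/(2C_1))$, then $\gamma$ small, and finally $K_\theta$ large. The factor $(1+K)^{-\kappa}$ makes the last term of \eqref{top} small without changing $\eps$. Again the right-hand side of \eqref{top} is at most $-\tau c_1Y/2$. \qed

\subsection{Proof of Lemma~\ref{lemav}}

We show that every solution of \eqref{av}, once rotated, stays asymptotically within a fixed distance of a solution of \eqref{pert}. Fix $\theta''\in(\theta',\theta)$, and set
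$$G(\zeta)=\frac1T\int_0^Tg(e^{As}\zeta)e^{-\ii s}\,ds=\frac1T\int_0^{2\pi}e^{-\ii\phi}\sum_{j=0}^{l-1}g\big(e^{\ii\phi}e^{J(\phi+2\pi j)}\zeta\big)\,d\phi .$$
For fixed $\phi$, the map $s\mapsto k(e^{\ii\phi}e^{Js}\zeta)$ is a polynomial of degree at most $N\nu$. Its composition with $\sigma_0$ thus has total variation at most $2N\nu$. Comparing the above Riemann sum with the integral defining $F$ gives $|F-G|\le2N\nu/l$, uniformly in $\zeta$. Choose $l$ so that $c_0+2N\nu/l\le2\theta''/\pi$.

If $\zeta$ solves \eqref{av}, then $y=e^{\ii t}\zeta$ solves $\dot y=Ay+e_\nu(F(y)+e^{\ii t}\omega)$. For $t\ge T$, set
$$\bar g(t)=\frac1T\int_0^Tg\big(e^{As}y(t-s)\big)\,ds .$$
For $0\le s\le T$, the point $e^{As}y(t-s)$ is within a distance $M_0$ of $y(t)$, where $M_0$ depends only on $T$ and $\nu$. By the intermediate value theorem and Filippov's selection lemma, $\bar g(t)=g(y(t)+\eta_0(t))$ for some measurable $\eta_0$ with $|\eta_0|\le M_0$. By Fubini's theorem,
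$$\Big|\int_T^te^{-\ii s}\big(G(y(s))-\bar g(s)\big)\,ds\Big|\le2T .$$

The function $\omega_1=\omega+e^{-\ii t}(F(y)-G(y))$ satisfies $|\omega_1|\le2\theta''/\pi$. Its integral over a period $[2\pi j,2\pi(j+1)]$ is therefore of the form $4re^{\ii\varphi}$ with $0\le r\le\theta''$. On that period, set $w_1(t)=r\operatorname{sign}\cos(t+\varphi)$. Then $e^{-\ii t}w_1$ and $\omega_1$ have the same integral over each period. Consequently
$$\dot y=Ay+e_\nu(\bar g+w_1)+e_\nu D_\nu,\qquad D_\nu=F(y)+e^{\ii t}\omega-\bar g-w_1,$$
and $\big|\int_T^te^{-\ii s}D_\nu(s)\,ds\big|$ is bounded by a constant depending only on $T$.

Apply Corollary~\ref{cor}(b) to \eqref{osc} with the saturation function $(\theta-\theta'')\sigma_0$. It provides a real control $|\bar v|\le\theta-\theta''$ and a solution of $\dot\xi=A\xi+e_\nu(\bar v+D_\nu)$ with $\limsup|\xi|\le M_1$, where $M_1$ does not depend on $\zeta$ or $\omega$. Then $x=y-\xi$ solves
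$$\dot x=Ax+e_\nu\big(\sigma_0(k(x+\xi+\eta_0))+w_1-\bar v\big).$$
Here $|w_1-\bar v|\le\theta$, and $|\xi+\eta_0|\le M_0+M_1+1$ for large $t$. The $\theta$-robustness of $k$ bounds $\limsup|x|$, hence $\limsup|\zeta|$, by a constant. \qed

\subsection{Proof of Lemma~\ref{lemwind}}

The curve $e^{\ii\mu t}r\Lambda(\ii\mu)$ has constant norm and solves the equation in \eqref{av} with $\omega=e^{\ii\mu t}\chi_r(\ii\mu)$. By Lemma~\ref{lemav},
\begin{equation}\label{nozero}
|\chi_r(\ii\mu)|>c_0\qquad\text{whenever }r|\Lambda(\ii\mu)|>R_0 .
\end{equation}
Since $|\Lambda|\geq1$, this gives the first assertion.

Let $\Phi_t$ be the flow of $f(\zeta)=J\zeta+e_\nu F(\zeta)$. It commutes with multiplication by $e^{\ii\phi}$. Every orbit eventually stays in the open ball of radius $R_0+1$. By compactness, the forward orbit of the closure of this ball is bounded and absorbs every compact set. So for every sufficiently large $R>R_0$ there is $t_1>0$ such that $|\Phi_{t_1}(\zeta)|<R$ on the sphere $\mathcal S_R=\{|\zeta|=R\}$.

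For $0\le t\le t_1$, put
\begin{gather*}
H_t(\zeta,\lambda)=\lambda\zeta-\frac{\Phi_t(\zeta)-\zeta}t\quad(t>0),\qquad H_0(\zeta,\lambda)=\lambda\zeta-f(\zeta),\\
\Omega_t=\{\lambda\in\C:\ 2\operatorname{Re}\lambda+t|\lambda|^2>0\}.
\end{gather*}
The maps $H_t$ depend continuously on $t$ and are equivariant under the circle action on $\zeta$. They therefore define sections of an oriented real vector bundle of rank $2\nu$ over the oriented $2\nu$-dimensional manifold $(\mathcal S_R/S^1)\times\C$. Their zeros have $|\lambda|$ uniformly bounded.

No zero has $2\operatorname{Re}\lambda+t|\lambda|^2=0$. Indeed, for $t>0$ such a zero gives $\Phi_t(\zeta)=(1+t\lambda)\zeta$ with $|1+t\lambda|=1$, and for $t=0$ it gives $f(\zeta)\in\ii\R\zeta$. In both cases the orbit of $\zeta$ would meet $\mathcal S_R$ at arbitrarily large times, which is impossible.

Hence the algebraic number of zeros of $H_t$ with $\lambda\in\Omega_t$, that is, the intersection number with the zero section, does not depend on $t$. At $t=t_1$ there is no such zero, since it would give $|\Phi_{t_1}(\zeta)|>R$. So this number is zero at $t=0$.

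At $t=0$, the first $\nu-1$ equations read $\zeta_{j+1}=\lambda\zeta_j$. All zeros thus lie in the chart $\zeta_1\ne0$, where we normalize $\zeta_1>0$. In this chart, the functions $(\lambda\zeta_j-\zeta_{j+1})/\zeta_1$, $j<\nu$, together with $\lambda$, form global holomorphic coordinates. By the reduction property of the Brouwer degree, the count equals the degree, on $\{\operatorname{Re}\lambda>0\}$, of the map
$$\lambda\mapsto\chi_{r(\lambda)}(\lambda),\qquad r(\lambda)=R/|\Lambda(\lambda)| .$$
Deform $r(\lambda)$ to $R$ through $R/|\Lambda(\lambda)|^b$, $b\in[0,1]$. No zero appears on the imaginary axis, by \eqref{nozero}. None appears for large $|\lambda|$, since $F$ is bounded. So $\chi_R$ has degree zero on the right half-plane. Along a large right half-circle from $-\ii\infty$ to $+\ii\infty$, its argument increases by $\nu\pi+o(1)$. The increase along the imaginary axis is therefore $\nu\pi$. \qed

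\subsection{Proof of Lemma~\ref{lemlength}}

For $R,\mu\in\R$, set $p_{\phi,s}(R,\mu)=k(Re^{\ii\phi}e^{Js}\Lambda(\ii\mu))$. This is a real polynomial of degree at most $N$ in $R$ and at most $N\nu$ in $\mu$. It satisfies $p_{\phi+\pi,s}(R,\mu)=p_{\phi,s}(-R,\mu)$. For $R>0$, let $n_R(\phi,s,b)$ be the number of solutions of $p_{\phi,s}(R,\mu)=b$ with $|\mu|<\mu_R$, plus the number of solutions of $p_{\phi,s}(-R,\mu)=b$ with $|\mu|<\mu_R$.

The variation of $\sigma_0\circ p$ on an interval is the integral over $b\in(-1,1)$ of the number of solutions of $p=b$ in that interval. Hence
$$\ell_R\le\frac1{2\pi T}\int_0^T\!\!\int_0^\pi\!\!\int_{-1}^1n_R(\phi,s,b)\,db\,d\phi\,ds .$$
Since $n_R\le2N\nu$ almost everywhere, Fatou's lemma reduces the claim to the bound $\limsup_{R\to\infty}n_R\le2(N-1)$ for almost every $(\phi,s,b)$.

The polynomial $k$ is not constant on $\C e_1$, since otherwise $\chi_R(0)=0$, contrary to Lemma~\ref{lemwind}. So, for all but finitely many $\phi$, the polynomial $p_{\phi,s}(R,0)=k(Re^{\ii\phi}e_1)$ is not constant. Fix such a $\phi$, fix $s$ and $b$, and put $\mathcal P=p_{\phi,s}-b$. The polynomial $\mathcal P(\cdot,0)$ has a complex root. By Rouch\'e's theorem, there is $R_1$ such that, for all small $\mu$, $\mathcal P(\cdot,\mu)$ is a nonzero polynomial with a root of modulus less than $R_1$. It thus has at most $N-1$ real roots with $|R|>R_1$.

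Take $R_2\ge R_1$ large. On each of the half-lines $R>R_2$ and $R<-R_2$, we have $\mathcal P(R,0)\ne0$, and the real roots $\mu$ of $\mathcal P(R,\cdot)$ form finitely many disjoint continuous semialgebraic branches. Each branch has constant sign, and has a limit in $[-\infty,\infty]$ as $|R|\to\infty$. Since $\mu_R\to0$, only the branches tending to zero contribute to $n_R$ for large $R$.

A positive branch tending to zero takes every small positive value $\mu$ at some $R$ with $|R|>R_2$. For a given $\mu$, distinct branches do so at distinct values of $R$. So there are at most $N-1$ such branches over the two half-lines together. The same holds for negative branches. Hence $n_R\le2(N-1)$ for large $R$. \qed

\end{document}
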